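# Strong Approximations for Multivariate Integrated Empirical Processes: Arbitrary Continuous Laws and Optimal Rates at Large Orders of Integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\alpha_n^{(p)}$ be the $p$-fold integrated empirical process of an i.i.d. sample from a continuous distribution function $F$ on $[0,1]^d$. Bouzebda obtained strong Gaussian approximations of this process for fixed $p$ and a totally ordered support. We remove both restrictions. Let $\beta_{n,p}$ be the bias of the process at the upper corner of the cube. We construct a single Brownian bridge whose explicit linear transforms approximate all the processes $\alpha_n^{(p)}$, $p\ge1$, with expected uniform error at most $C_d\,\beta_{n,p}(1+p^{-1/2}(\log n)^{d+2})$. No centered Gaussian process has expected error below $\beta_{n,p}$. For every continuous $F$, this determines the optimal error up to a constant when $p\ge(\log n)^{2d+4}$, and up to a logarithmic factor otherwise. For fixed $p$ we obtain an almost sure Kiefer approximation at rate $n^{-1/2}(\log n)^{d+3}$. For totally ordered supports and for independent coordinates, we find exactly how fast $p$ may grow if the optimal expected error is to remain negligible against the Gaussian fluctuations.

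**Keywords:** Multivariate integrated empirical process; strong approximation; Kiefer process; U-process of growing order; random partial order

**MSC (2020):** 60F17, 60F15, 62G30, 62G20

## 1 Introduction

Let $X_1,X_2,\dots$ be independent random vectors with common law $\mu$ on $[0,1]^d$. Our only standing assumption is that their distribution function $F$ is continuous on $\mathbb R^d$. Thus $\mu$ does not charge any hyperplane $\{x_l=t\}$. Vectors are ordered componentwise, and $\|g\|=\sup_{u\in[0,1]^d}|g(u)|$.

Write $\mathbb F_n$ for the empirical distribution function and $\alpha_n=\sqrt n(\mathbb F_n-F)$. Starting from $F^{(0)}=F$ and $\mathbb F_n^{(0)}=\mathbb F_n$, define for $p\ge1$

$$F^{(p)}(u)=\int_{[\mathbf 0,u]}F^{(p-1)}dF,\qquad \mathbb F_n^{(p)}(u)=\int_{[\mathbf 0,u]}\mathbb F_n^{(p-1)}d\mathbb F_n,\qquad \alpha_n^{(p)}=\sqrt n\big(\mathbb F_n^{(p)}-F^{(p)}\big).$$

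Throughout, $m=p+1$. By [6, Proposition 1.1], $F^{(p)}(u)=\mathbb P\{X_1\le\dots\le X_m\le u\}$, and $\mathbb F_n^{(p)}$ is the corresponding V-statistic.

A *chain* is a set of pairwise comparable points. Let $Z_k(u)$ be the number of $k$-element chains in $[\mathbf 0,u]$ formed by $X_1,\dots,X_n$. Put $(n)_k=n(n-1)\cdots(n-k+1)$ and

$$\pi_k=\mathbb P\{X_1\le\dots\le X_k\}=F^{(k-1)}(\mathbf 1),\qquad \beta_{n,p}=\mathbb E\,\alpha_n^{(p)}(\mathbf 1).$$

**Proposition 1.1 (Chain expansion and bias).** *For all $n,p\ge1$, almost surely,*

$$\mathbb F_n^{(p)}=n^{-m}\sum_{j=0}^p\binom pj Z_{m-j}.\tag{1.1}$$

*Moreover,*

$$\beta_{n,p}=\sqrt n\Big(n^{-m}\sum_{j=0}^p\binom pj(n)_{m-j}\pi_{m-j}-\pi_m\Big),\qquad \frac{p\,\pi_p}{2\sqrt n}\le\beta_{n,p}\le\frac{p(p+1)}{2\sqrt n}.\tag{1.2}$$

Integrated empirical processes were introduced into goodness-of-fit testing by Henze and Nikitin [11], and Lachal [14] considered repeated integration. For $d=1$ and fixed $p$, Alvarez-Andrade, Bouzebda and Lachal [1] derived strong approximations from the construction of Komlós, Major and Tusnády [13].

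The closest earlier work is that of Bouzebda [6]. His Theorems 2.5 and 2.8 treat fixed $p$ in the *scalarizable regime*, in which the support of $\mu$ is totally ordered. They give the rate $n^{-1/(2(2d-1))}\log n$ for a Brownian bridge and the rate $n^{-1/(4d)}(\log n)^{3/2}$ for a normalized Kiefer process. For general $F$ and fixed $p$, he identifies the influence function and proves a linearization in probability [6, Theorem 8.19], but no Gaussian coupling.

These rates come from the couplings of $\alpha_n$ by Borisov [5] and by Csörgő and Horváth [8]. For uniform samples, Massart [15] and Rio [18] reach $n^{-1/(2d)}$ up to logarithms, and Tusnády [22] reaches $n^{-1/2}(\log n)^2$ when $d=2$. Beck [4] gives the lower bound $n^{-1/2}(\log n)^{(d-1)/2}$. A recent survey is [7, Appendix E].

When $p$ grows, one needs to linearize a U-process of growing order. Bounds for general kernels are given in [16, 19, 20]. The chain kernel, however, is the indicator of a very rare event: its probability is $(m!)^{1-d}$ for independent coordinates. We need bounds on that scale, for an arbitrary law.

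Our first aim is to determine the optimal error

$$\mathcal E_{n,p}=\inf\mathbb E\|\alpha_n^{(p)}-G\|,$$

where the infimum is over all centered Gaussian processes $G$ with continuous paths and all couplings. We prove that, for every continuous $F$, every $n\ge2$ and every $p\ge1$,

$$\beta_{n,p}\le\mathcal E_{n,p}\le C_d\,\beta_{n,p}\Big(1+\frac{(\log n)^{d+2}}{\sqrt p}\Big).\tag{1.3}$$

The lower bound is immediate. The upper bound says that the whole nonlinear part of the process, uniformly over the cube, is no larger than the bias at one point, up to a constant that does not depend on $F$, $n$ or $p$.

Our second aim is an almost sure approximation for fixed $p$ with no assumption on the order structure. Our third is to find the order of integration at which centered Gaussian approximation breaks down. For independent coordinates, this order is $n^{2/7}$ when $d=2$, $(n\log n)^{1/5}$ when $d=3$, and $n^{1/(d+2)}$ when $d\ge4$.

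The proofs borrow three ideas. The linearization uses a second-order version, on product spaces, of the semigroup argument of Ivanisvili, van Handel and Volberg [12]. The coupling uses the martingale embedding method of Eldan, Mikulincer and Zhai [10]. It is combined with the dyadic decomposition of boxes familiar from discrepancy theory [3].

Section 2 states the approximation theorems, Section 3 gives statistical consequences, and Section 4 lists open questions. The proofs are in Section 5, and an auxiliary coupling is proved in the Appendix.

## 2 Strong approximation

Unless stated otherwise, the constants $C,c>0$, and those implicit in $\asymp$, depend only on $d$.

### Gaussian reference processes

An $F$-Brownian bridge $\mathbb B_F$ is a centered Gaussian process with continuous paths and covariance $F(u\wedge v)-F(u)F(v)$. An $F$-Kiefer process $\Gamma_F(n,\cdot)$, $n\in\mathbb N$, is the sequence of partial sums of independent copies of $\mathbb B_F$.

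A *box* is a set $(a,b]=\prod_l(a_l,b_l]$. For a function $g$, let $g((a,b])$ be its $d$-fold increment over this box, extended additively to finite disjoint unions of boxes. Let $\mathcal C_p(u)=\{(y_1,\dots,y_p):y_1\le\dots\le y_p\le u\}$. For bounded measurable $g$, define

$$\mathcal L_pg(u)=\int_{\mathcal C_p(u)}\sum_{j=0}^pg\big((y_j,y_{j+1}]\big)\,d\mu^{\otimes p}(y),\qquad y_0=\mathbf 0,\quad y_{p+1}=u.\tag{2.1}$$

Since $\mathcal C_p(\mathbf 1)$ has mass $\pi_p$,

$$\|\mathcal L_pg\|\le2^dm\pi_p\|g\|.\tag{2.2}$$

A point extends a chain exactly when it falls into one of the gaps appearing in (2.1), apart from null events. Hence

$$\mathcal L_p\alpha_n(u)=\frac1{\sqrt n}\sum_{i=1}^n\big(\psi_u(X_i)-\mu\psi_u\big),\qquad \psi_u(x)=\frac1{p!}\mathbb P\big\{\{x,X_1,\dots,X_p\}\text{ is a chain in }[\mathbf 0,u]\big\}.$$

Here $\mu\psi_u=\int\psi_u\,d\mu$, and

$$0\le\psi_u\le\psi_{\mathbf 1}\le\pi_p,\qquad \mu\psi_u=mF^{(p)}(u).\tag{2.3}$$

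The function $\psi_u-\mu\psi_u$ is the influence function of [6, Definition 8.17]. Our approximating process is $\mathcal L_p\mathbb B_F$. It is centered and Gaussian, has continuous paths, and has the same covariance as $\mathcal L_p\alpha_n$.

### Couplings for the empirical process

We use the following classical result only for totally ordered supports.

**Theorem A ([13]).** *The uniform empirical process $a_n$ on $[0,1]$ can be coupled with a standard Brownian bridge $b_n$ so that $\mathbb P\{\sqrt n\|a_n-b_n\|>C_1\log n+x\}\le C_2e^{-C_3x}$ for all $x>0$, with absolute constants $C_1,C_2,C_3>0$.*

For general $F$ we use the following auxiliary result. Its logarithmic exponents are not optimized.

**Proposition 2.1.** *(i) For each $n\ge2$, the sample can be coupled with an $F$-Brownian bridge $\mathbb B_{n,F}$ so that $\Delta=\sqrt n(\alpha_n-\mathbb B_{n,F})$ satisfies*

$$\mathbb E\|\Delta\|\le C(\log n)^{d+2},\qquad \mathbb E|\Delta(A)|\le C\sqrt r\,(\log n)^{d+2}$$

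*for every $r\ge1$ and every union $A$ of $r$ disjoint boxes.*

*(ii) The sequence $(X_i)$ can be coupled with an $F$-Kiefer process so that $\|\sqrt n\alpha_n-\Gamma_F(n,\cdot)\|=O((\log n)^{d+3})$ almost surely.*

### First-order reduction and the main theorem

**Theorem 2.2 (Exact size of the nonlinear part).** *For every continuous $F$, every $n\ge2$ and every $p\ge1$,*

$$\beta_{n,p}\le\mathbb E\|\alpha_n^{(p)}-\mathcal L_p\alpha_n\|\le C\beta_{n,p}.$$

No relation between $p$ and $n$ is assumed. The next theorem is our main result.

**Theorem 2.3.** *Let $F$ be continuous and $n\ge2$. The sample can be coupled with one $F$-Brownian bridge $\mathbb B_{n,F}$ so that, for all $p\ge1$,*

$$\mathbb E\|\alpha_n^{(p)}-\mathcal L_p\mathbb B_{n,F}\|\le\varepsilon_{n,p}:=C\beta_{n,p}\Big(1+\frac{(\log n)^{d+2}}{\sqrt p}\Big).\tag{2.4}$$

*Conversely, $\mathcal E_{n,p}\ge\beta_{n,p}$. In particular, $\mathcal E_{n,p}\asymp\beta_{n,p}$ whenever $p\ge(\log n)^{2d+4}$.*

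**Theorem 2.4.** *Let $F$ be continuous. The sequence $(X_i)$ can be coupled with an $F$-Kiefer process so that, almost surely, for every fixed $p\ge1$,*

$$\|\sqrt n\,\alpha_n^{(p)}-\mathcal L_p\Gamma_F(n,\cdot)\|=O\big((\log n)^{d+3}\big).$$

*The bridges $n^{-1/2}\Gamma_F(n,\cdot)$ therefore give the almost sure rate $n^{-1/2}(\log n)^{d+3}$.*

**Remark 2.5 (The scalarizable regime).** Assumption 1 of [6] implies $m!\pi_m=1$, so two observations are almost surely comparable. The incomparable pairs form an open set, so the support is totally ordered. In that case $\psi_u(x)=F(u)^p\mathbb 1\{x\le u\}/p!$ on the support. Comparing covariances gives $\mathcal L_p\mathbb B_F=F^p\mathbb B_F/p!$, which is the process used in [6].

This regime is in fact univariate. The map $s(x)=\sum_lx_l$ is strictly increasing on the support, and $s(X_1)$ has a continuous distribution function $H$. Every orthant meets the support in an initial segment. Hence $\alpha_n=a_n\circ F$, where $a_n$ is the empirical process of the uniform variables $H(s(X_i))$, and $b_n\circ F$ is an $F$-Brownian bridge. Theorem A therefore applies in every dimension. In this regime it gives a better power of the logarithm than Theorem 2.4, namely the rate $n^{-1/2}\log n$ of [1].

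The lower bound in Theorem 2.3 uses the centering of $G$. In general, allowing an arbitrary mean does not improve the order.

**Proposition 2.6.** *Let $d=2$, and let $\mu$ be uniform on the union of the segments from $(0,\frac12)$ to $(\frac12,1)$ and from $(\frac12,0)$ to $(1,\frac12)$. If $1\le p=p_n=o(\sqrt n)$, then no Gaussian processes $G_n$, centered or not, satisfy $\|\alpha_n^{(p)}-G_n\|=o_{\mathbb P}(\beta_{n,p})$.*

### Explicit rates and critical orders

We call $\mu$ *regular* if it has a density $f$ with $0<f_-\le f\le f_+<\infty$ on $[0,1]^d$. For regular laws, constants may also depend on $f_-$ and $f_+$.

**Theorem 2.7.** *(i) If the support is totally ordered and $p\le\sqrt n$, then*

$$\frac{p}{2\,p!\sqrt n}\le\mathcal E_{n,p}\le C\,\frac{p+\log n}{p!\sqrt n}.$$

*(ii) If $\mu$ is regular or has independent coordinates, and $p^{d+1}\le n$, then*

$$\beta_{n,p}\asymp\frac{p^{d+1}F^{(p)}(\mathbf 1)}{\sqrt n}.$$

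*This is also the order of $\mathcal E_{n,p}$ if, in addition, $p\ge(\log n)^{2d+4}$.*

An approximation is informative when its error is small compared with the fluctuation scale

$$\sigma_p=\sup_u\big(\operatorname{Var}\mathcal L_p\mathbb B_F(u)\big)^{1/2}.$$

Call a sequence $p=p_n\to\infty$ *admissible* if $\mathcal E_{n,p}/\sigma_p\to0$.

**Theorem 2.8.** *Let $F$ be continuous and $p=p_n\to\infty$.*

*(i) For a totally ordered support, $p$ is admissible if and only if $p=o(n^{1/3})$.*

*(ii) For independent coordinates, $p$ is admissible if and only if*

$$p=o(n^{2/7})\ \ (d=2),\qquad p=o\big((n\log n)^{1/5}\big)\ \ (d=3),\qquad p=o(n^{1/(d+2)})\ \ (d\ge4).$$

*(iii) For a regular law with $d\ge2$, $p$ is admissible if $p^{d+2}(\log p)^{d-1}=o(n)$, and only if $p^{d+1}=o(n)$.*

*Under each of these sufficient conditions, the coupling of Theorem 2.3 has expected error $o(\sigma_p)$.*

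## 3 Statistical applications

### 3.1 Goodness of fit and the two-sample problem

By (2.4), the integrated Kolmogorov–Smirnov statistic $\|\alpha_n^{(p)}\|$ differs from $\|\mathcal L_p\mathbb B_{n,F}\|$ by at most $\varepsilon_{n,p}$ in mean. Now let $\mathbb F_{n_1}^{(p)}$ and $\mathbb G_{n_2}^{(p)}$ be computed from two independent samples from $F$.

**Corollary 3.1.** *For $n_1,n_2\ge2$, the samples can be coupled with an $F$-Brownian bridge so that, for all $p\ge1$,*

$$\mathbb E\Big\|\sqrt{\tfrac{n_1n_2}{n_1+n_2}}\big(\mathbb F_{n_1}^{(p)}-\mathbb G_{n_2}^{(p)}\big)-\mathcal L_p\mathbb B_F\Big\|\le\varepsilon_{n_1,p}+\varepsilon_{n_2,p}.$$

*Proof.* Apply Theorem 2.3 independently to the two samples, and take $\mathbb B_F=(\sqrt{n_2}\,\mathbb B^{(1)}-\sqrt{n_1}\,\mathbb B^{(2)})/\sqrt{n_1+n_2}$. ∎

### 3.2 The change-point problem

Let $\mathbb F_k^{(p)-}$ and $\mathbb F_{n-k}^{(p)+}$ be computed from the first $k$ and the last $n-k$ observations.

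**Corollary 3.2.** *For fixed $p$ and an i.i.d. sample from a continuous $F$, the coupling of Theorem 2.4 satisfies*

$$\max_{1\le k<n}\Big\|\frac{k(n-k)}{n^{3/2}}\big(\mathbb F_k^{(p)-}-\mathbb F_{n-k}^{(p)+}\big)-\frac{\mathcal L_p\big(\Gamma_F(k,\cdot)-\frac kn\Gamma_F(n,\cdot)\big)}{\sqrt n}\Big\|=O_{\mathbb P}\Big(\frac{(\log n)^{d+3}}{\sqrt n}\Big).$$

*Proof.* By (5.5) below, linearizing the first segment costs $O_{\mathbb P}(n^{-1/2}(\log n)^2)$, uniformly in $k$. The same holds for the second segment, because the reversed sample has the same law. The linear part is $n^{-1/2}\mathcal L_p(\sqrt k\alpha_k-\frac kn\sqrt n\alpha_n)$. Apply Proposition 2.1(ii) and (2.2). ∎

## 4 Conclusion and perspectives

For every continuous law, the optimal expected error of centered Gaussian approximation has the order of an explicit bias once $p\ge(\log n)^{2d+4}$. Three questions remain open here.

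- For smaller $p$, we determine the error only up to a logarithmic factor.
- For regular laws, the two conditions in Theorem 2.8(iii) do not match.
- Proposition 2.6 shows that recentering does not help for one law. We do not characterize the laws for which it does.

## 5 Mathematical developments

### 5.1 Proof of Proposition 1.1

The observations are almost surely distinct. A chain with $k$ elements is the range of exactly $\binom{m-1}{k-1}=\binom p{m-k}$ weakly monotone $m$-tuples. This proves (1.1).

Let $q_k=k!\pi_k$ be the probability that $k$ observations form a chain. It is nonincreasing in $k$. Then

$$z_k:=\mathbb EZ_k(\mathbf 1)=\binom nkq_k=(n)_k\pi_k,$$

which gives the formula for $\beta_{n,p}$. Put

$$w=\frac{(n)_m}{n^m},\qquad t_j=\binom pjz_{m-j},\qquad D=n^{-m}\sum_{j=1}^pt_j,\qquad b=\frac{\beta_{n,p}}{\sqrt n}=D-(1-w)\pi_m.$$

The index tuples with a repetition have total weight $1-w$. A union bound therefore gives $b\le1-w\le x$, where $x=mp/(2n)$.

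By Vandermonde's identity,

$$D\ge\frac{q_p}{n^m}\Big[\binom{n+p}m-\binom nm\Big]=\frac{q_p}{m!}\Big[\prod_{i=1}^p\Big(1+\frac in\Big)-w\Big]\ge\frac{q_p}{m!}(x+1-w).$$

Since $\pi_m\le q_p/m!$, it follows that $b\ge xq_p/m!=p\pi_p/(2n)$. Also $(1-w)\pi_m\le xq_p/m!\le b$. This proves (1.2) and

$$p\pi_p\le2nb,\qquad (1-w)\pi_m\le b,\qquad b\le D\le2b.\tag{5.1}$$

∎

### 5.2 Three lemmas

For a finite signed measure $\nu$ on $[0,1]^d$, write $\|\nu\|=\sup_u|\nu([\mathbf 0,u])|$. Let $|\nu|$ be its variation measure and $\|\nu\|_{\rm TV}$ the mass of $|\nu|$. By right-continuity, suprema may be restricted to rational points.

**Lemma 5.1.** *Let $k\in\{1,2\}$, and let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs. For finite signed measures $\nu_I$ indexed by the $k$-subsets of $\{1,\dots,n\}$,*

$$\mathbb E\Big\|\sum_I\nu_I\prod_{i\in I}\epsilon_i\Big\|\le C\Big(\sum_I\|\nu_I\|_{\rm TV}^2\Big)^{1/2}.$$

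*Proof.* Normalize so that $\sum_I\|\nu_I\|_{\rm TV}^2=1$. Then $\lambda=\sum_I\|\nu_I\|_{\rm TV}|\nu_I|$ is a probability measure. If $\lambda_1,\dots,\lambda_d$ are its marginal distribution functions, then

$$\sum_I\big(\nu_I([\mathbf 0,u])-\nu_I([\mathbf 0,v])\big)^2\le\lambda\big([\mathbf 0,u]\triangle[\mathbf 0,v]\big)\le\varrho(u,v)^2:=\sum_l|\lambda_l(u_l)-\lambda_l(v_l)|.$$

The pseudometric $\varrho$ has diameter at most $\sqrt d$ and covering numbers $N(\epsilon)\le(1+d/\epsilon^2)^d$.

Bonami's inequality [9, Section 3.2] bounds the $L^\ell$ norm of a homogeneous Rademacher chaos of degree $k$ by $(\ell-1)^{k/2}$ times its $L^2$ norm, for $\ell\ge2$. The increments of our process are therefore subexponential with respect to $\varrho$. The chaining inequality [23, Section 2.2] bounds its expected oscillation by $C\int_0^{\sqrt d}\log(1+N(\epsilon))\,d\epsilon\le C$. Finally, its value at any fixed point has $L^2$ norm at most one. ∎

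Define the Hájek remainder of the chain count and an overlap sum by

$$R=Z_m-\mathbb EZ_m-\sum_{i=1}^n\big(\mathbb E[Z_m\mid X_i]-\mathbb EZ_m\big),$$

$$\Omega=\sum_{I,J}|I\cap J|\,(|I\cap J|-1)\,\mathbb P\{X_I\text{ and }X_J\text{ are chains}\}.$$

Here $I,J$ range over the $m$-subsets of $\{1,\dots,n\}$, and $X_I=\{X_i:i\in I\}$.

**Lemma 5.2.** $\mathbb E\|R\|\le C\sqrt\Omega$.

*Proof.* For $x=(x_1,\dots,x_n)$, let $\nu(x)$ be the measure which, for each $m$-subset $I$ such that $x_I$ is a chain, puts unit mass at the greatest element of $x_I$. Thus $Z_m(u)=\nu(X)([\mathbf 0,u])$.

Let $E_i$ denote integration of the $i$th variable against $\mu$, and put $D_i=\mathrm{Id}-E_i$. Consider the polynomial

$$\phi(\rho)=\Big[\prod_{i=1}^n(E_i+\rho D_i)\,\nu\Big](X).$$

Then $R$ is the distribution function of

$$\phi(1)-\phi(0)-\phi'(0)=\int_0^1(1-\rho)\phi''(\rho)\,d\rho,\tag{5.2}$$

and $\phi''(\rho)=\sum_{i\ne j}\big[D_iD_j\prod_{l\ne i,j}(E_l+\rho D_l)\,\nu\big](X)$.

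Fix $\rho\in(0,1)$. Take independent variables $Y_i^{-1},Y_i^0,Y_i^1$ with law $\mu$. Independently, take independent labels $\eta_i$ equal to $-1,0,1$ with probabilities $(1-\rho)/2$, $\rho$, $(1-\rho)/2$. Realize the sample as $X_i=Y_i^{\eta_i}$.

Then $X$ is independent of $\eta$. Given $(X,\eta)$, the unused $Y$'s are independent with law $\mu$. So, for bounded $g$,

$$\mathbb E[g(Y_i^0)\mid X]=\rho g(X_i)+(1-\rho)\mu g,$$

$$\mathbb E\big[\eta_i\big(g(Y_i^1)-g(Y_i^{-1})\big)\mid X\big]=(1-\rho)\big(g(X_i)-\mu g\big).$$

Let $Y^{ij,ab}$ be the vector $(Y_1^0,\dots,Y_n^0)$ with entries $i$ and $j$ replaced by $Y_i^a$ and $Y_j^b$. Put

$$\nabla_{ij}=\sum_{a,b=\pm1}ab\,\nu(Y^{ij,ab}).$$

Given $X$, the variables attached to different indices are independent. The two identities above therefore yield

$$(1-\rho)^2\phi''(\rho)=\mathbb E\Big[\sum_{i\ne j}\eta_i\eta_j\nabla_{ij}\Bigm|X\Big].$$

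The measures $\nabla_{ij}$ are independent of $\eta$. The labels are symmetric, and $\mathbb E\eta_i^2=1-\rho$. Apply Lemma 5.1 conditionally on $Y$ and $(|\eta_i|)$, and use Jensen's inequality. This gives

$$(1-\rho)^2\,\mathbb E\|\phi''(\rho)\|\le C(1-\rho)\Big(\sum_{i\ne j}\mathbb E\|\nabla_{ij}\|_{\rm TV}^2\Big)^{1/2}.$$

A subset $I$ that misses $i$ or $j$ contributes zero to $\nabla_{ij}$. Hence $\mathbb E\|\nabla_{ij}\|_{\rm TV}^2\le16\,\mathbb EN_{ij}^2$, where $N_{ij}$ counts the $m$-element chains of the sample containing $X_i$ and $X_j$. Since $\sum_{i\ne j}\mathbb EN_{ij}^2=\Omega$, we obtain $(1-\rho)\mathbb E\|\phi''(\rho)\|\le C\sqrt\Omega$. Insert this into (5.2). ∎

The next lemma compares overlapping chains with the bias. It requires no information about how $\pi_k$ decreases with $k$.

**Lemma 5.3.** $\Omega\le2(n^mD)^2$.

*Proof.* Fix $2\le r\le m$, and put $a=\lfloor r/2\rfloor$ and $a'=\lceil r/2\rceil$. Both lie in $\{1,\dots,p\}$. The number of pairs $(I,J)$ with $|I\cap J|=r$ is

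$$\frac{(n)_{2m-r}}{r!\,((m-r)!)^2}\le\frac{(n)_{m-a}(n)_{m-a'}}{r!\,((m-r)!)^2}.$$

For such a pair, delete $a$ of the common indices from $I$, and delete the other $a'$ from $J$. The remaining index sets are disjoint, and a subset of a chain is a chain. So $X_I$ and $X_J$ are both chains with probability at most $q_{m-a}q_{m-a'}$.

Using $(n)_kq_k=k!z_k$, we find that the sum of these probabilities is at most

$$\frac{(m-a)_{a'}(m-a')_a}{r!}\,z_{m-a}z_{m-a'}\le\frac{(p)_{a'}(p)_a}{r!}\,z_{m-a}z_{m-a'}=\binom ra^{-1}t_at_{a'}.$$

Now $r(r-1)=2\binom r2\le2\binom ra$, and different values of $r$ give different pairs $(a,a')$. Therefore $\Omega\le2(t_1+\dots+t_p)^2$. ∎

### 5.3 Proof of Theorem 2.2

The lower bound follows by taking the expectation at $u=\mathbf 1$.

For the upper bound, note that $\mathbb E[Z_m(u)\mid X_i]-\mathbb EZ_m(u)=(n-1)_p(\psi_u(X_i)-\mu\psi_u)$. Thus

$$Z_m=(n)_m\big(F^{(p)}+n^{-1/2}\mathcal L_p\alpha_n\big)+R.\tag{5.3}$$

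When $m>n$, all terms in (5.3) vanish. Combining (5.3) with (1.1) gives

$$\frac{\alpha_n^{(p)}-\mathcal L_p\alpha_n}{\sqrt n}=n^{-m}\sum_{j=1}^p\binom pjZ_{m-j}+n^{-m}R-(1-w)F^{(p)}-\frac{1-w}{\sqrt n}\mathcal L_p\alpha_n.$$

We bound the expected norms of the four terms using (5.1).

The first term is nonnegative and nondecreasing in $u$, so its expected norm is $D\le2b$. The second has expected norm at most $CD\le Cb$, by Lemmas 5.2 and 5.3. The third has norm $(1-w)\pi_m\le b$.

For the fourth, observe that $u\mapsto\psi_u(x)$ is the distribution function of a positive measure of mass $\psi_{\mathbf 1}(x)$. Symmetrization, Lemma 5.1 with $k=1$, and (2.3) give

$$\mathbb E\|\mathcal L_p\alpha_n\|\le C(\mu\psi_{\mathbf 1}^2)^{1/2}\le C(m\pi_m\pi_p)^{1/2}.$$

Hence the fourth term has expected norm at most $C((1-w)\pi_m)^{1/2}(m\pi_p/n)^{1/2}\le Cb$. ∎

### 5.4 Proof of Proposition 2.1

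**Step 1: the grid.** Let $K=\lceil4\log_2n\rceil$. Divide each coordinate interval $(0,1]$ into $2^K$ intervals of marginal probability $2^{-K}$. Group these dyadically, and call a product of such groups a *dyadic box*.

There are at most $2^{(K+1)d}$ dyadic boxes, and each point lies in at most $(K+1)^d$ of them. Every box with vertices on the grid is a disjoint union of at most $(2K)^d$ dyadic boxes.

Let $u^*$ be the largest grid point not exceeding $u$. Let $M$ be the largest number of observations whose $l$th coordinates lie in one grid interval, maximized over $l$. Then $\mathbb P\{M\ge2\}\le dn^22^{-K}\le dn^{-2}$, so $\mathbb EM\le C$. For all $k\le n$,

$$\sup_u\sqrt k\,|\alpha_k(u)-\alpha_k(u^*)|\le d(M+1).$$

The increments of $\mathbb B_F$ have variance at most $\sum_l|F_l(u_l)-F_l(v_l)|$, where the $F_l$ are the marginals of $F$. Dudley's entropy bound [23, Section 2.2], with the covering estimate from Lemma 5.1, gives

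$$\sqrt n\,\mathbb E\sup_u|\mathbb B_F(u)-\mathbb B_F(u^*)|\le C\sqrt{nK2^{-K}}\le C/n.\tag{5.4}$$

**Step 2: the bridge.** Apply Lemma 6.1 to the vectors

$$\xi_i=(K+1)^{-d/2}\big(\mathbb 1\{X_i\in Q\}\big)_Q,$$

indexed by the dyadic boxes. The resulting Gaussian vector has the law of $(K+1)^{-d/2}(\sqrt n\,\mathbb B_F(Q))_Q$. Using regular conditional distributions, extend the coupling to the full sample and to a full bridge $\mathbb B_{n,F}$.

Take $\ell=C_0K$, with $C_0$ large enough in terms of $d$. If $A^*$ is a union of $r$ disjoint grid boxes, it is a disjoint union of at most $r(2K)^d$ dyadic boxes. Lemma 6.1 then gives

$$\|\Delta(A^*)\|_{L^\ell}\le C\ell^2(K+1)^{d/2}\big(r(2K)^d\big)^{1/2}\le C\sqrt r\,K^{d+2}.$$

There are at most $e^\ell$ grid points. The maximum of $|\Delta|$ over them therefore has $L^\ell$ norm at most $CK^{d+2}$. Together with Step 1, this bounds $\mathbb E\|\Delta\|$.

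Now let $A$ be any union of $r$ disjoint boxes. Form $A^*$ by replacing each $(a,b]$ with $(a^*,b^*]$. Rounding is monotone in each coordinate, so the new boxes are still disjoint. Also $\mu(A\triangle A^*)\le2dr2^{-K}$. Computing the variances of the empirical and Gaussian parts separately gives

$$\mathbb E|\Delta(A)-\Delta(A^*)|\le2\big(2drn2^{-K}\big)^{1/2}\le C\sqrt r.$$

This proves (i).

**Step 3: the Kiefer process.** Repeat Step 2 with

$$\xi_i=(K+1)^{-(d+1)/2}\big(\mathbb 1\{i\in T\}\,\mathbb 1\{X_i\in Q\}\big)_{T,Q},$$

where $T$ ranges over the dyadic subintervals of $\{1,\dots,2^K\}$. Extend the Gaussian vector to $n$ independent bridges, with partial sums $\Gamma_F(k,\cdot)$.

Each set $\{1,\dots,k\}\times(\mathbf 0,u^*]$ is a disjoint union of at most $(2K)^{d+1}$ sets $T\times Q$. Hence the maximum of $|\sqrt k\alpha_k-\Gamma_F(k,\cdot)|$ over $k\le n$ and all grid points has $L^\ell$ norm at most $CK^{d+3}$.

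Apply Markov's inequality to this maximum. For points off the grid, use the bound on $\mathbb P\{M\ge2\}$, and use Doob's inequality with (5.4). We obtain

$$\mathbb P\Big\{\max_{k\le n}\|\sqrt k\alpha_k-\Gamma_F(k,\cdot)\|>C(\log n)^{d+3}\Big\}\le C/n.$$

Concatenate independent copies of this construction with lengths $n_j=2^{2^j}$, $j\ge1$. By the Borel–Cantelli lemma, almost surely only finitely many blocks violate the bound. If $n$ belongs to block $j+1$, then $n>n_j$, and the accumulated error is

$$O\Big(\sum_{i\le j+1}2^{i(d+3)}\Big)=O\big((\log n)^{d+3}\big).$$

This proves (ii). ∎

### 5.5 Proof of Theorem 2.3

Use the coupling of Proposition 2.1(i), which does not depend on $p$. For $y\in\mathcal C_p(\mathbf 1)$, the set

$$A_y=\bigcup_{j=0}^{p-1}(y_j,y_{j+1}]$$

is a union of $p$ disjoint boxes, and it does not depend on $u$. The remaining box in (2.1) contributes at most $2^d\|\Delta\|$. Therefore

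$$\mathbb E\|\mathcal L_p\Delta\|\le\int_{\mathcal C_p(\mathbf 1)}\big(\mathbb E|\Delta(A_y)|+2^d\,\mathbb E\|\Delta\|\big)\,d\mu^{\otimes p}(y)\le C\pi_p\sqrt p\,(\log n)^{d+2}.$$

By (1.2), $\pi_p\le2\sqrt n\,\beta_{n,p}/p$. Divide by $\sqrt n$ and add the bound of Theorem 2.2 to obtain (2.4).

For the converse, any centered $G$ satisfies $\mathbb E\|\alpha_n^{(p)}-G\|\ge\mathbb E[\alpha_n^{(p)}(\mathbf 1)-G(\mathbf 1)]=\beta_{n,p}$. ∎

### 5.6 Proof of Theorem 2.4

Fix $p$, and write $R_n$ for $R$. By (5.3), $R_n(u)/(n)_m$ is, for $n\ge m$, a U-statistic whose kernel does not depend on $n$. It is therefore a reversed martingale, and $\|R_n\|/(n)_m$ is a reversed submartingale.

By Lemmas 5.2 and 5.3, (5.1) and (1.2), this submartingale has mean at most $C_p/n$, where $C_p$ depends on $p$ and $d$. Doob's inequality gives, for large $j$,

$$\mathbb P\Big\{\sup_{n\ge2^j}\frac{\|R_n\|}{(n)_m}>j^22^{-j}\Big\}\le C_pj^{-2}.$$

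Moreover, $\|\mathbb F_n^{(p)}-Z_m/(n)_m\|\le1-w=O(1/n)$. By the Borel–Cantelli lemma,

$$\sqrt n\,\|\alpha_n^{(p)}-\mathcal L_p\alpha_n\|=O\big((\log n)^2\big)\quad\text{almost surely.}\tag{5.5}$$

Combine this with Proposition 2.1(ii) and (2.2), and intersect the resulting events over $p$. ∎

### 5.7 Proof of Theorem 2.7

Suppose that $\pi_{k-1}\le\lambda\pi_k$ for $2\le k\le m$. Then $\pi_{m-j}\le\lambda^j\pi_m$, so (5.1) gives

$$\frac{p\pi_p}{2n}\le b\le\pi_m\Big[\Big(1+\frac\lambda n\Big)^p-1\Big]\le\pi_m\frac{p\lambda}n\,e^{p\lambda/n}.\tag{5.6}$$

For a totally ordered support, $\pi_k=1/k!$ and we may take $\lambda=m$. Hence $\beta_{n,p}\asymp p/(p!\sqrt n)$ for $p\le\sqrt n$. By Remark 2.5 and Theorem A, there is a coupling with

$$\mathbb E\|\mathcal L_p(\alpha_n-\mathbb B_{n,F})\|\le\frac{C\log n}{p!\sqrt n}.$$

Theorem 2.2 and (1.2) now give (i).

For independent coordinates, $\pi_k=(k!)^{-d}$, and (5.6) gives (ii). For regular laws, it is enough to prove

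$$\pi_{k+1}/\pi_k\asymp k^{-d},\qquad k\ge1.\tag{5.7}$$

Let $\mathbb P_k$ be the law $\mu^{\otimes k}$ conditioned on $y_1\le\dots\le y_k$. Put $y_0=\mathbf 0$, $y_{k+1}=\mathbf 1$ and $\Lambda_j=(y_j,y_{j+1}]$. Inserting one point into $\Lambda_j$ shows that, for $0\le j\le k$ and $t\ge0$,

$$\pi_k\,\mathbb E_k\big[\mu(\Lambda_j)\mathbb 1\{\operatorname{vol}\Lambda_j\ge t\}\big]=\pi_{k+1}\,\mathbb P_{k+1}\{\operatorname{vol}(y_j,y_{j+2}]\ge t\}.\tag{5.8}$$

In particular, $\mathbb E_k\mu(\Lambda_j)=\pi_{k+1}/\pi_k$ for every $j$.

*Upper bound in (5.7).* For a chain with $k+1$ elements, the arithmetic–geometric mean inequality gives $\sum_{j=0}^k(\operatorname{vol}(y_j,y_{j+2}])^{1/d}\le2$. Take $t=(4/(k+1))^d$. At most $(k+1)/2$ of these boxes have volume at least $t$. A gap of volume less than $t$ has $\mu$-mass at most $f_+t$. Summing (5.8) over $j$ therefore gives

$$(k+1)\pi_{k+1}\le\tfrac12(k+1)\pi_{k+1}+(k+1)f_+t\,\pi_k.$$

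Thus $\pi_{k+1}\le2f_+t\,\pi_k$.

*Lower bound in (5.7).* The law $\mathbb P_k$ has density at most $(f_+/f_-)^k$ with respect to its analogue for the uniform distribution. Under that analogue, each coordinate consists of $k$ uniform order statistics. Any $r\le k$ of their spacings have joint density at most $k^r$.

Let $\delta\in(0,1)$. Suppose that at least $k/2$ of $\Lambda_0,\dots,\Lambda_{k-1}$ have a side of length at most $\delta/k$. Then some coordinate has $\lceil k/(2d)\rceil$ such short spacings. This event has $\mathbb P_k$-probability at most $d(2f_+/f_-)^k\delta^{k/(2d)}$.

Choose $\delta$, depending on $d$ and $f_\pm$, so that this is at most $1/2$ for all $k\ge1$. Then

$$k\,\frac{\pi_{k+1}}{\pi_k}=\sum_{j<k}\mathbb E_k\mu(\Lambda_j)\ge\frac k4\,f_-\Big(\frac\delta k\Big)^d.$$

This proves (5.7), and (ii) follows from (5.6) and Theorem 2.3. ∎

### 5.8 Proof of Proposition 2.6

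Interior points of different segments are incomparable. Hence $\pi_k=2^{1-k}/k!$, and (5.6) gives $\beta_{n,p}\asymp mp\,\pi_m/\sqrt n$.

Let $N\sim\mathrm{Bin}(n,1/2)$ count the observations on the first segment, and put $P(x)=x(x+1)\cdots(x+p)/m!$. Then

$$\mathbb F_n^{(p)}(\mathbf 1)=n^{-m}\big(P(N)+P(n-N)\big).$$

Since $p=o(\sqrt n)$, we have $P''(x)=(1+o(1))\,mp\,(n/2)^{p-1}/m!$, uniformly for $|x-n/2|\le A\sqrt n$ and each fixed $A$. Taylor's formula and the central limit theorem provide constants $a_n'$ such that

$$\frac{\alpha_n^{(p)}(\mathbf 1)-a_n'}{mp\,\pi_m/(2\sqrt n)}\ \xrightarrow{\ \mathcal L\ }\ \chi_1^2.$$

An approximation with error $o_{\mathbb P}(\beta_{n,p})$ would make $\chi_1^2$ a weak limit of Gaussian laws. This is impossible. ∎

### 5.9 Proof of Theorem 2.8

By (2.3),

$$\operatorname{Var}\psi_{\mathbf 1}(X_1)\le\sigma_p^2\le\mu\psi_{\mathbf 1}^2\le m\pi_m\pi_p.\tag{5.9}$$

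We estimate $\sigma_p$ for large $p$ in each case.

*Totally ordered support.* Remark 2.5 gives $\sigma_p^2=(p!)^{-2}\max_{0\le x\le1}x^{2p+1}(1-x)\asymp p^{-1}(p!)^{-2}$.

*Independent coordinates.* The marginal probability transforms preserve the order relations almost surely, so we may take $\mu$ uniform. Then

$$\psi_{\mathbf 1}(x)=\sum_{j=0}^p\prod_{l=1}^d\frac{x_l^j(1-x_l)^{p-j}}{j!\,(p-j)!}.$$

Evaluating the beta integrals gives

$$\mu\psi_{\mathbf 1}^2=\pi_m^2\Big(\frac{m^2}{2p+1}\Big)^d\sum_{s=0}^{2p}\sum_ih_s(i)^d,\qquad h_s(i)=\binom si\binom{2p-s}{p-i}\Big/\binom{2p}p.$$

For $d=2$, this sum occurs in Pinsky's second-moment computation for increasing subsequences [17].

The inner sum is invariant under $s\mapsto2p-s$, so let $s\le p$. The bounds $\binom si\le2^s(s+1)^{-1/2}$ and $\binom{2p}p\ge4^p/(2\sqrt p)$ give $h_s(i)\le2(s+1)^{-1/2}$. Also, $h_s$ is a hypergeometric law with variance at most $s/4$. By Chebyshev's inequality, it puts mass at least $3/4$ on at most $2\sqrt s+1$ integers.

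These two facts and Hölder's inequality give $\sum_ih_s(i)^d\asymp(s+1)^{-(d-1)/2}$. Consequently,

$$\mu\psi_{\mathbf 1}^2\asymp\pi_m^2\,p^dH_p,\qquad H_p=\sum_{s=1}^ps^{-(d-1)/2}.$$

For $d\ge2$, the squared mean $m^2\pi_m^2$ is of smaller order. By (5.9), $\sigma_p^2\asymp\pi_m^2p^dH_p$.

*Regular laws.* By (5.7) and (5.9), $\sigma_p^2\le Cp^{d+1}\pi_m^2$. For a lower bound, let

$$V=\{x:\operatorname{vol}(x,\mathbf 1]\le C_1m^{-d}\}.$$

By (5.7), (5.8) and Markov's inequality, $\mathbb P_m\{y_m\in V\}\ge1/2$ if $C_1$ is large enough. Under $\mathbb P_m$, the point $y_m$ has $\mu$-density $F^{(p-1)}/\pi_m\le\psi_{\mathbf 1}/\pi_m$. Hence $\int_V\psi_{\mathbf 1}\,d\mu\ge\pi_m/2$.

On the other hand, $\mu(V)\le Cm^{-d}(\log m)^{d-1}=o(1/m)$. Thus $\int_V(\psi_{\mathbf 1}-m\pi_m)\,d\mu\ge\pi_m/4$ for large $p$. The Cauchy–Schwarz inequality gives

$$\sigma_p^2\ge c\,\pi_m^2\,p^d(\log p)^{1-d}.$$

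*Necessity.* We have $\mathcal E_{n,p}\ge p\pi_p/(2\sqrt n)$ for all $n$ and $p$. In cases (i), (ii) and (iii), respectively, the ratio $\mathcal E_{n,p}^2/\sigma_p^2$ is therefore at least a constant times

$$\frac{p^3}n,\qquad \frac{p^{d+2}}{nH_p},\qquad \frac{p^{d+1}}n.$$

Here $H_p$ has order $\sqrt p$ for $d=2$, $\log p$ for $d=3$, and $1$ for $d\ge4$. This gives the stated necessary conditions.

*Sufficiency.* Each sufficient condition eventually places $p$ in the range of Theorem 2.7. By Section 5.7, $\beta_{n,p}^2/\sigma_p^2$ is then at most a constant times

$$\frac{p^3}n,\qquad \frac{p^{d+2}}{nH_p},\qquad \frac{p^{d+2}(\log p)^{d-1}}n,$$

respectively, and so tends to zero. For those $n$ with $p\ge(\log n)^{2d+4}$, we have $\varepsilon_{n,p}\le C\beta_{n,p}$. For the remaining $n$, the same bounds show that $\varepsilon_{n,p}/\sigma_p$ is at most $n^{-1/2}$ times a power of $\log n$. Hence $\varepsilon_{n,p}/\sigma_p\to0$. ∎

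## 6 Appendix: A Gaussian coupling for bounded vectors

In this section $|\cdot|$ is the Euclidean norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $C$ is an absolute constant. As in [10], we embed the summands in continuous martingales and replace their random covariance by its mean. We compare the two covariances through resolvents, which controls the error in each direction.

**Lemma 6.1.** *Let $\xi_1,\dots,\xi_n$ be independent, each taking finitely many values in the unit ball of $\mathbb R^N$. Put $S=\sum_i(\xi_i-\mathbb E\xi_i)$. These vectors can be coupled with $G\sim N(0,\operatorname{Cov}S)$ so that*

$$\|\langle\theta,S-G\rangle\|_{L^\ell}\le C\ell^2|\theta|\qquad\text{for all }\theta\in\mathbb R^N\text{ and }\ell\ge\max\{2,\log(nN)\}.$$

*Proof.* **Step 1: embedding.** List the distinct values of one summand $\xi$ as $v_1,\dots,v_r$, in order of nonincreasing norm. Put $a_k=\mathbb E[\xi\mid\xi\in\{v_k,\dots,v_r\}]$. For $k<r$, the point $a_k$ lies inside the segment joining $v_k$ to $a_{k+1}$. This segment is nondegenerate, by strict convexity of the Euclidean norm.

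Start at $a_1$. From $a_k$, run a standard one-dimensional Brownian motion along this segment until it reaches an endpoint. Stop if it reaches $v_k$, and otherwise continue from $a_{k+1}$. The process ends at the latest at $a_r=v_r$, and its terminal value has the law of $\xi$.

Doing this independently for each summand gives martingales $M_i$ in the unit ball and stopping times $\tau_i$, with

$$dM_i=e_i(t)\,dW_i,\qquad |e_i(t)|=\mathbb 1\{t<\tau_i\}.$$

The process $|M_i(t)|^2-t\wedge\tau_i$ is a martingale. So the conditional expected remaining time is always at most one. Iterating Markov's inequality gives $\mathbb P\{\tau_i>t\}\le2^{1-t/2}$.

Put $S_t=\sum_i(M_i(t)-M_i(0))$, $A_t=\sum_ie_i(t)e_i(t)^\top$ and $\bar A_t=\mathbb EA_t$. Then $S=S_\infty$ and $\int_0^\infty\bar A_t\,dt=\operatorname{Cov}S$.

**Step 2: the Gaussian vector.** For a positive semidefinite matrix $A$ and $s>0$, let $\Theta_s(A)=A(A+sI)^{-1}$. Then $\int_0^\infty\Theta_s(A)^2ds=A$. Define

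$$P_t=\int_0^\infty\Theta_s(\bar A_t)\Theta_s(A_t)\,ds.$$

The block matrix $\begin{pmatrix}A_t&P_t^\top\\P_t&\bar A_t\end{pmatrix}$ is an integral of Gram matrices, and so is positive semidefinite. Writing $A_t^+$ for the pseudoinverse, we have $P_tA_t^+A_t=P_t$ and $\bar A_t-P_tA_t^+P_t^\top\succeq0$.

Let $W'$ be an independent Brownian motion in $\mathbb R^N$. Set $G_0=0$ and

$$dG_t=P_tA_t^+\,dS_t+\big(\bar A_t-P_tA_t^+P_t^\top\big)^{1/2}dW'_t.$$

Then $d[G]_t=\bar A_t\,dt$ is deterministic, so $G=G_\infty$ has the required Gaussian law. Also $d[G,S]_t=P_t\,dt$. Therefore

$$\frac{d[S-G]_t}{dt}=\int_0^\infty\big(\Theta_s(A_t)-\Theta_s(\bar A_t)\big)^2ds\preceq Y_tI,$$

where $Y_t=\int_0^\infty\delta_{s,t}^2\,ds$ and $\delta_{s,t}=\|\Theta_s(A_t)-\Theta_s(\bar A_t)\|_{\rm op}$.

**Step 3: resolvent bounds.** Both matrices in $\delta_{s,t}$ lie between $0$ and $\min(1,n/s)I$. Hence $\delta_{s,t}\le\min(1,n/s)$.

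Put $H=(\bar A_t+sI)^{-1/2}$ and $\Xi=H(A_t-\bar A_t)H$. Then

$$\Theta_s(A_t)-\Theta_s(\bar A_t)=sH\big(I-(I+\Xi)^{-1}\big)H.$$

Since $s\|H\|_{\rm op}^2\le1$, this gives $\delta_{s,t}\le2\|\Xi\|_{\rm op}$ when $\|\Xi\|_{\rm op}\le1/2$. The same inequality is trivial otherwise.

The matrix Bernstein inequality [21, Theorem 1.4] concerns independent centered symmetric $N\times N$ matrices $V_i$ with $\|V_i\|_{\rm op}\le L$ and $\|\sum_i\mathbb EV_i^2\|_{\rm op}\le v$. It states that

$$\mathbb P\Big\{\Big\|\sum_iV_i\Big\|_{\rm op}>x\Big\}\le2N\exp\Big(-\frac{x^2}{2v+2Lx/3}\Big).$$

The matrix $\Xi$ is the sum of the centered versions of $He_ie_i^\top H$. These lie between $0$ and $I/s$, and their expectations sum to $H\bar A_tH\preceq I$. So we may take $L=v=1/s$. Since $\delta_{s,t}\le1$, we obtain

$$\mathbb P\{\delta_{s,t}>y\}\le2Ne^{-sy^2/10},\qquad y>0.$$

Thus $\|\delta_{s,t}^2\|_{L^\ell}\le C\ell/s$. Minkowski's inequality now gives

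$$\|Y_t\|_{L^\ell}\le1+\int_1^{n^2}\frac{C\ell}s\,ds+\int_{n^2}^\infty\frac{n^2}{s^2}\,ds\le C\ell^2.$$

**Step 4: integration in time.** Let $\epsilon_t=n2^{1-t/2}$. We have $\mathbb P\{A_t\ne0\}\le\epsilon_t$. On the event $\{A_t=0\}$, we have $Y_t=\|\bar A_t\|_{\rm op}\le\epsilon_t$. Hölder's inequality therefore gives

$$\|Y_t\|_{L^{\ell/2}}\le C\ell^2\min(1,\epsilon_t)^{1/\ell}.$$

Integrating in $t$, we get $\|\int_0^\infty Y_t\,dt\|_{L^{\ell/2}}\le C\ell^2(\log n+\ell)\le C\ell^3$.

Finally, a continuous martingale $M$ started at zero satisfies $\|M_\infty\|_{L^\ell}\le C\sqrt\ell\,\|[M]_\infty\|_{L^{\ell/2}}^{1/2}$ for $\ell\ge2$ [2]. Apply this to $\langle\theta,S_t-G_t\rangle$. ∎
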